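# Ties among the Lyapunov Exponents of a Nonlinear Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normal approximation for estimated local Lyapunov exponents requires the exponents to be distinct. We ask which autoregressions have tied exponents in the limit of long horizons. We consider stationary scalar models of any order, in which the map has bounded derivatives of all orders, the derivative in the last lag is bounded away from zero, and the noise has a positive continuous density. If such a model is not a cascade of two models of lower order, it has a repeated Lyapunov exponent in exactly two cases. Either it is linear of order two with non-real roots, or it is *interleaved*, meaning that its dynamics cyclically permute several foliations of the state space. The proof uses Cartan's classification of primitive Lie algebras of vector fields. Explicit criteria follow for additive models, and for analytic models whose first and last lags interact.

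## 1 Introduction

Lyapunov exponents have long been used to describe how a nonlinear time series responds to a small change in its initial state. McCaffrey et al. [1992] estimated them by nonparametric regression, and Lu and Smith [1997] obtained a joint normal limit for estimators of all the *local* Lyapunov exponents (LLEs) of an autoregression. That theorem assumes that the LLEs are distinct. Tied singular values require a different limit theory, described by Eaton and Tyler [1994]. It is therefore natural to ask which models have ties, particularly over long horizons, where the LLEs approach the global exponents.

There are general criteria for the exponents of a matrix product to be distinct. Guivarc'h and Raugi [1985] and Gol'dsheid and Margulis [1989] treated independent matrices, and Bougerol [1988] and Avila and Viana [2007] treated dependent ones. These criteria assume that the matrices generate a sufficiently large group, which must then be verified model by model. Ledrappier [1986] and Baxendale [1989] derived invariant structures from the equality of *all* the exponents. Bednarski, DeWitt and Quas [2025] obtained gaps when non-degenerate noise is added to the matrices themselves. In an autoregression, however, a single scalar shock drives a state of arbitrary dimension, and only one row of the Jacobian varies. We know of no earlier determination of the groups that can arise.

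The aim of this paper is to make that determination for smooth, uniformly invertible maps with bounded derivatives. If a nonlinear model of this kind cannot be decomposed, its Jacobians generate, in the algebraic sense, a group containing the special linear or the symplectic group. When the noise has a positive continuous density, all the exponents are then distinct. Thus the only indecomposable model in this class with a tie is the linear second-order model that Yule [1927] introduced for the sunspot numbers.

Several tools are borrowed. The vector fields of Section 3 are standard in discrete-time control theory (Jakubczyk and Sontag [1990]). Taking algebraic closures of jets is the idea of Malgrange [2001], and Casale [2008] combined it with Cartan's classification to study a Painlevé equation. Section 5 adapts the martingale argument of Guivarc'h and Raugi. Our treatment of additive models follows the analysis of companion matrices by Beukers and Heckman [1989].

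Section 2 gives the definitions. Sections 3 and 4 identify the group, and Section 5 deduces the main result, Theorem 5.1. Section 6 contains explicit criteria and examples.

## 2 Ties in Stochastic Systems

We study the model

$$x_{t+1}=m(x_t,\dots,x_{t-p+1})+\sigma\epsilon_{t+1},\qquad \sigma>0. \tag{2.1}$$

Write $u_1,\dots,u_p$ for the coordinates of $\mathbb R^p$ and $\partial_j=\partial/\partial u_j$. The following assumptions hold throughout:

(i) $m$ is smooth, and each partial derivative of order at least one is bounded;

(ii) $\inf|\partial_p m|>0$;

(iii) the $\epsilon_t$ are i.i.d. with a positive continuous density, $\epsilon_{t+1}$ is independent of $\{x_s,\ s\le t\}$, and $\{x_t\}$ is stationary.

The mean of the noise plays no part, so we may take $m(0)=0$. Let $X_t=(x_t,\dots,x_{t-p+1})^T$ and

$$M_s(u)=(m(u)+s,u_1,\dots,u_{p-1})^T,\qquad M=M_0 .$$

Then $X_{t+1}=M_s(X_t)$ with $s=\sigma\epsilon_{t+1}$. By (i) and (ii), $M$ is a diffeomorphism, and $M^{\pm1}$ have bounded derivatives of every positive order.

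Any state can be carried to any other in exactly $p$ steps, by a unique sequence of shocks depending smoothly on the two states. The $p$-step transition density is therefore positive and continuous. It follows that $\{X_t\}$ is mixing and has a positive stationary density.

Put $J^{(\ell)}=\nabla M(X_{\ell-1})\cdots\nabla M(X_0)$, with singular values $\delta_1^{(\ell)}\ge\dots\ge\delta_p^{(\ell)}$. The LLEs are $\lambda_j^{(\ell)}=\ell^{-1}\log\delta_j^{(\ell)}$. They converge almost surely to the Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_p$.

At short horizons ties can be unavoidable. The last $p-\ell$ rows of $J^{(\ell)}$ are coordinate vectors, so $\{J^{(\ell)}\}^TJ^{(\ell)}-I$ has rank at most $2\ell$. Zero is thus a repeated LLE whenever $p\ge2\ell+2$. Our concern is with large $\ell$.

### 2.1 Three Sources of Ties

We call (2.1) *Yule's model* if $p=2$, $m(u)=a_1u_1+a_2u_2$ and $a_1^2+4a_2<0$. The characteristic roots are then conjugate, so $\lambda_1=\lambda_2$.

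We call it a *cascade* if, for some $0<q<p$ and smooth $g$ and $h$,

$$m(u)=g(u_1,\dots,u_q)+h(y_1,\dots,y_{p-q}),\qquad y_i=u_i-g(u_{i+1},\dots,u_{i+q}). \tag{2.2}$$

Here an autoregression with map $h$ supplies the shocks for an autoregression with map $g$. Each stage contributes its own exponents, and these may happen to agree.

A *factor of period $d$* is a smooth foliation of $\mathbb R^p$, with leaves of dimension strictly between $0$ and $p$, that is preserved by every $d$-step map $M_{s_1}\cdots M_{s_d}$. Locally it is a set of fewer than $p$ functions of the state, whose values $d$ steps later are determined by their present values and the shocks.

The model is *interleaved* if it has a factor that is not of period one. For example, suppose all its lags are multiples of $d\ge2$. The series then consists of $d$ separate subseries, and the level sets of $(u_1,u_{d+1},\dots)$ form such a factor. A less obvious example appears in Section 6.

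The model is *indecomposable* if it has no factor of any period.

## 3 The Group Generated by the Shocks

Define vector fields $V_k=M^k_*\partial_1$ for $k\in\mathbb Z$, and write $e^{sV_k}$ for their flows. Since $u_i\circ M^k=u_{i-k}$ for $i>k\geq 0$,

$$V_ku_{k+1}=1,\qquad V_ku_i=0\quad(i>k+1),\qquad 0\le k<p. \tag{3.1}$$

Thus $V_0,\dots,V_{k-1}$ span the same plane field as $\partial_1,\dots,\partial_k$. The matrix with columns $V_0,\dots,V_{p-1}$ is bounded and has a bounded inverse. Also, for suitable smooth coefficients,

$$[V_j,V_k]=\sum_{i=0}^{k-1}\phi_{ijk}V_i,\qquad 0\le j<k<p. \tag{3.2}$$

Let $\Gamma$ be the group generated by the maps $M_s$, let $\Gamma_0$ be the stabilizer of $0$, and let $\Gamma'$ be the normal subgroup generated by the flows $e^{sV_k}$. We have

$$M_{s_0}\cdots M_{s_{d-1}}=e^{s_0V_0}\cdots e^{s_{d-1}V_{d-1}}M^d. \tag{3.3}$$

Hence a foliation is preserved by all $d$-step maps exactly when it is preserved by $\Gamma'$ and $M^d$.

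Taking $d=p$ in (3.3) gives, for each $X$, a unique map $\tau_X=e^{s_0V_0}\cdots e^{s_{p-1}V_{p-1}}$ with $\tau_X(0)=X$. It depends smoothly on $X$, and $\tau_0$ is the identity. It is a composition of a fixed number of translations and maps $M^{\pm1}$. Consequently *the derivatives of $\tau_X^{\pm1}$ of each positive order are bounded uniformly in $X$.*

Let $\mathfrak g$ be the Lie algebra generated by the fields $\gamma_*V_0$, $\gamma\in\Gamma$, and let $\mathfrak h$ be the subalgebra of fields vanishing at $0$. The algebra $\mathfrak g$ is $\Gamma$-invariant, and each of its fields is bounded together with all its derivatives.

Finally, let $G$ be the Zariski closure in $GL(p,\mathbb R)$ of $\{\nabla\gamma(0):\gamma\in\Gamma_0\}$. Denote its Lie algebra by $\mathfrak l$ and its identity component, which has finite index, by $G^\circ$. We shall need five facts.

**(A)** *If $n<p$ and the coefficients $\phi_{i0k}$ are constant for all $k\le n$, then $V_0,\dots,V_n$ commute. If $V_0,\dots,V_p$ commute, then $m$ is linear.*

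Note that $[V_0,W]=\partial_1W$. If $V_0$ commutes with $V_1,\dots,V_{k-1}$, then (3.2) gives $\partial_1^2V_k=0$. Since $V_k$ is bounded, $\partial_1V_k=0$. Induction on $k$, followed by application of $M_*$, proves the first claim.

For the second, expand $V_p$ in the frame $V_0,\dots,V_{p-1}$. The frame annihilates the coefficients, so they are constant. The real span $\mathfrak a$ of the frame is therefore $M_*$-invariant. Consider the functions $f$ for which $Wf$ is constant for every $W\in\mathfrak a$. They form a space of dimension at most $p+1$, closed under $f\mapsto f\circ M$. It contains $1$ and, by (3.1), $u_p$. Hence it contains $u_{p-1},\dots,u_1$ and $m$, and $m$ is linear.

**(B)** *The linear part at $0$ of every field in $\mathfrak h$ belongs to $\mathfrak l$.*

The frames $\nabla\tau_X(0)A$, for $X\in\mathbb R^p$ and $A\in G$, form a $\Gamma$-invariant submanifold of the frame bundle. The natural lifts of the generators of $\mathfrak g$ are tangent to it, and so are their brackets. Tangency at the identity frame over $0$ gives (B).

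**(C)** *A subspace or complex structure on $\mathbb R^p$ that is invariant under $\mathfrak l$ extends from $0$ to a smooth field invariant under $\Gamma'$, under $\mathfrak g$, and under a positive power of $M$.*

Any $\gamma\in\Gamma'\cap\Gamma_0$ is a product of flows. Scaling their times by $\kappa\in[0,1]$ gives a path $\gamma_\kappa$, and $\tau_{\gamma_\kappa(0)}^{-1}\gamma_\kappa$ joins the identity to $\gamma$ within $\Gamma_0$. Thus $\nabla\gamma(0)\in G^\circ$.

Transport by the maps $\tau_X$ therefore defines a $\Gamma'$-invariant field. It is $\mathfrak g$-invariant because the generators of $\mathfrak g$ have their flows in $\Gamma'$. Choose $d\geq1$ with $\nabla M(0)^d\in G^\circ$. The image of the field under $M^d$ is $\Gamma'$-invariant and has the same value at $0$, so it is the same field.

**(D)** *Suppose the model is indecomposable. If $\mathfrak k$ is a subalgebra with $\mathfrak h\subset\mathfrak k\subset\mathfrak g$ whose space of values $\mathfrak k(0)$ is $\mathfrak l$-invariant, then $\mathfrak k=\mathfrak h$ or $\mathfrak k=\mathfrak g$.*

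Let $F$ be any $\mathfrak g$-invariant plane field, and let $\theta$ be a one-form vanishing on $F$. If $W,W'\in\mathfrak g$ take values in $F$ at $X$, invariance gives $W\{\theta(W')\}=\theta([W,W'])$ there. The formula for the exterior derivative then yields

$$d\theta(W,W')=\theta([W,W'])\quad\text{at }X. \tag{3.4}$$

Apply this to the field obtained from $\mathfrak k(0)$ by (C). Since $\mathfrak k$ is a subalgebra containing $\mathfrak h$, the Frobenius condition holds at $0$, and hence everywhere. Unless $\mathfrak k(0)$ is $0$ or $\mathbb R^p$, we obtain a factor. This proves (D).

The invariance condition in (D) holds whenever a subgroup of finite index in $\Gamma_0$ preserves $\mathfrak k$, since the Zariski closure of its Jacobians contains $G^\circ$. For the same reason, the tangent space at $0$ of any factor is $G^\circ$-invariant. It is $G$-invariant if the period is one.

**(E)** *The model has a factor of period one if and only if it is a cascade.*

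In a cascade, the level sets of $(y_1,\dots,y_{p-q})$ form such a factor. Conversely, let $F$ be the tangent field of a factor of period one, with leaves of dimension $q$.

Let $Z_k$ be the closed set where the last $k$ coordinate differentials are dependent on $F$. Equivalently, it is the set where $F,V_0,\dots,V_{p-k-1}$ fail to span $\mathbb R^p$. Take the least $k$ for which $Z_k\ne\emptyset$, so that $k\le q+1$.

By (3.1), the flows of $V_0,\dots,V_{p-k}$ preserve those $k$ differentials. They also preserve $F$, and hence $Z_k$. Moreover $Z_k$ is a union of leaves, because in a foliation chart the transverse components of each $V_j$ are constant along the leaves. By minimality of $k$, the fields $V_0,\dots,V_{p-k}$ and $F$ together span $\mathbb R^p$ everywhere. Thus $Z_k$ is open, and $Z_k=\mathbb R^p$.

It follows that, for $i=p-k+1$, there are unique smooth functions $r_j$ such that

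$$\theta_i=du_i-\sum_{j=1}^{k-1}r_j\,du_{i+j}$$

vanishes on $F$. The same flows preserve the $r_j$, so these depend only on $u_{i+1},\dots,u_{i+k-1}$. Pulling back by $M$ gives the shifted forms $\theta_{p-k},\dots,\theta_0$, where $u_0=m$, and all of them vanish on $F$. Counting dimensions gives $k-1=q$.

Now $d\theta_{p-q}$ vanishes on $F$ and involves only the last $q$ differentials, which form a basis of $F^*$. Hence $d\theta_{p-q}=0$, so $r_j=\partial_jg$ for some $g$, and $\theta_i=dy_i$. The functions $y_1,\dots,y_{p-q},u_{p-q+1},\dots,u_p$ are global coordinates. Since $\theta_0$ vanishes on $F$, the function $m-g(u_1,\dots,u_q)$ depends only on $y_1,\dots,y_{p-q}$. This is (2.2).

## 4 Classification of the Jacobian Group

In this section the model is nonlinear and indecomposable, and $p\ge2$. We first construct an algebra to which Cartan's classification applies, and then exclude the unwanted cases in three steps.

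Let $\widehat{\mathfrak g}$ be the closure, among formal vector fields, of the Taylor series of $\mathfrak g$ at $0$. Let $G_k$ be the Zariski closure of the $k$-jets of $\Gamma_0$ at $0$. The projection $G_{k+1}\to G_k$ has Zariski dense image, so it is surjective on Lie algebras. The inverse limit of these Lie algebras is an algebra $\mathfrak n$ of formal fields vanishing at $0$, whose linear parts fill $\mathfrak l$.

Since $\Gamma_0$ preserves $\mathfrak g$, the group $G_{k+1}$ preserves the space of $k$-jets of $\mathfrak g$. Hence $[\mathfrak n,\widehat{\mathfrak g}]\subset\widehat{\mathfrak g}$, and the closure $L$ of $\widehat{\mathfrak g}+\mathfrak n$ is a Lie algebra. It is transitive, meaning that $L(0)=\mathbb R^p$. By (B), the subalgebra $L_0$ of fields vanishing at $0$ has exactly $\mathfrak l$ as its set of linear parts.

The subalgebra $L_0$ is maximal. Indeed, if $K$ is a subalgebra with $L_0\subset K\subset L$, then $K(0)$ is $\mathfrak l$-invariant. Applying (D) to the fields of $\mathfrak g$ whose Taylor series lie in $K$ shows that $K(0)$ is $0$ or $\mathbb R^p$.

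We quote the classification of Cartan [1909], in the real form proved by Morimoto and Tanaka [1970] and Shnider [1970]. Let $L$ be a closed, transitive, infinite-dimensional algebra of real formal vector fields with $L_0$ maximal. In suitable formal coordinates, one of the following holds:

(a) $L$ consists of all fields, or of all fields preserving a volume form or a symplectic form, either exactly or up to a constant factor;

(b) $p\geq3$ and $L$ consists of all fields preserving a contact hyperplane field;

(c) $p=2q$, and $L$ consists of holomorphic fields on $\mathbb C^q$ and contains an infinite-dimensional holomorphic counterpart of an algebra in (a) or (b).

In cases (b) and (c), fact (C) extends the hyperplane or complex structure at $0$ to a smooth invariant field. A formal structure preserved by a transitive algebra is determined by its value at $0$. The Taylor series of the extension is therefore the formal structure in the list. By homogeneity, the extension is everywhere a contact field in case (b), and an integrable complex structure in case (c).

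**First step: contact structures.** In case (b), let $F$ be the contact field and let $\theta$ be a unit one-form with kernel $F$. The uniform bounds on $\tau_X^{\pm1}$ show that $d\theta|_F$ is uniformly non-degenerate. Put

$$H=(\theta(V_0),\dots,\theta(V_{p-1})).$$

Then $|H|$ is bounded above and away from zero.

If $c\perp H(X)$, the field $W=\sum c_jV_j$ takes its value at $X$ in $F$. Its flow preserves $F$, so

$$d(c\cdot H)|_F=-d\theta(W,\cdot)|_F .$$

At $X$ this has norm at least $\kappa|c|$, where $\kappa>0$ does not depend on $X$. Thus the derivative of $H/|H|:\mathbb R^p\to S^{p-1}$ has a uniformly bounded right inverse. Smooth paths in the sphere can be lifted with bounded speed, so this map is onto.

Choose $X$ where $H$ is proportional to $(0,\dots,0,1)$. There $F$ is spanned by $V_0,\dots,V_{p-2}$. Equations (3.2) and (3.4) give $d\theta|_F=0$ at $X$, a contradiction.

**Second step: complex structures.** In case (c), $\mathbb R^p$ becomes a complex manifold on which all the $V_k$ are holomorphic. For each algebra in (c), the matrices commuting with $\mathfrak l$ are the complex scalars. Since $\nabla M(0)$ normalizes $\mathfrak l$, it preserves the complex structure at $0$ up to sign. By homogeneity, $M$ is holomorphic or antiholomorphic.

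Take $n$ maximal such that $V_0,\dots,V_{n-1}$ are independent over $\mathbb C$ somewhere. They are then independent on a connected dense open set, on which $V_n$ lies in their complex span. Applying $M_*$ repeatedly puts all of $V_0,\dots,V_{p-1}$ in that span at a generic point. Hence $n=q$.

For $k\le q$, the coefficients $\phi_{i0k}$ express a holomorphic field in a holomorphic frame. They are also real, so they are constant. By (A), $V_0,\dots,V_q$ commute.

The holomorphic coefficients of $V_q$ in the frame $V_0,\dots,V_{q-1}$ are now annihilated by that frame, so they too are constant. The complex span of the frame is thus an $M_*$-invariant abelian algebra. In particular $V_0,\dots,V_p$ commute, and (A) makes $m$ linear, a contradiction.

**Third step: finite dimension.** Suppose $\dim L<\infty$. For some $k$, the $(k+1)$-jet at $0$ of every $W\in\mathfrak g$ is bounded by a fixed multiple of its $k$-jet. Transport by $\tau_X$ gives such a bound at every point. By Gronwall's inequality, $W$ is determined by its $k$-jet at $0$, so $\dim\mathfrak g<\infty$.

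The fields in $\mathfrak g$ are bounded and hence complete. By Palais [1957], they generate an action of the simply connected Lie group $\mathcal G$ with algebra $\mathfrak g$. This action is transitive, so $\mathfrak h$ contains no non-zero ideal. Applying (D) to $\mathfrak h+\mathfrak a$ shows that a non-zero ideal $\mathfrak a$ is transitive whenever a subgroup of finite index in $\Gamma_0$ preserves it. We shall also use the fact that a field commuting with a transitive algebra is determined by its value at one point.

Note that $\mathfrak h\ne0$. Otherwise $V_0,\dots,V_{p-1}$ would be a basis of $\mathfrak g$, the coefficients in (3.2) would be constant, and (A) would make $\mathfrak g$ abelian and $m$ linear.

Suppose first that $\mathfrak g$ is not semisimple. The last non-zero derived algebra $\mathfrak a$ of its radical is an abelian ideal preserved by all automorphisms, so it is transitive. On $\mathfrak a$, the norms $|A(0)|$ and $\sup|A|$ are equivalent. Applying this to $\tau_X^*A$ shows that every non-zero $A\in\mathfrak a$ is bounded away from zero.

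For $W\in\mathfrak h$ and $A\in\mathfrak a$ we have $(e^{sA})^*W=W+s[A,W]$, and therefore

$$W(e^{sA}0)=s\,[A,W](e^{sA}0).$$

Since $W$ is bounded, $[A,W]=0$. This holds for all $A\in\mathfrak a$, so $W=0$, contradicting $\mathfrak h\ne0$.

Now suppose that $\mathfrak g$ is semisimple. As $\mathfrak h$ is not an ideal, (D) shows that it is its own normalizer. Its normalizer $N$ in the adjoint group $\mathrm{Ad}\,\mathcal G$ has Lie algebra $\mathfrak h$ and, being semialgebraic, finitely many components.

The maps $\tau_X^{\pm1}$ act on $\mathfrak g$ with uniformly bounded norms, and $\mathrm{Ad}\,\mathcal G$ is closed in $GL(\mathfrak g)$. Every coset of $N$ is represented by some $\tau_X$, so $\mathrm{Ad}\,\mathcal G/N$ is compact.

Montgomery [1950] proved that if a connected Lie group is transitive on a compact manifold, with a stabilizer having finitely many components, then a maximal compact subgroup is also transitive. The preimage in $\mathcal G$ of such a subgroup has the form $\mathbb R^a\times K'$, with $K'$ compact and semisimple. All its orbits in $\mathbb R^p$ are open, so it is transitive there.

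Because $\mathbb R^p$ is contractible, the stabilizer of a point is homotopy equivalent to $\mathbb R^a\times K'$. Its maximal compact subgroup therefore has the dimension of $K'$, and so equals $K'$. Being normal, $K'$ acts trivially, and is thus trivial. The only real simple Lie algebra with an abelian maximal compact subalgebra is $\mathfrak{sl}(2,\mathbb R)$. Hence $\mathfrak g=\mathfrak{sl}(2,\mathbb R)^a$, with $p\le a$.

The group $\Gamma_0$ permutes the simple ideals, so each of them is transitive. Any one of them commutes with the other $a-1$, which gives $3(a-1)\le p\le a$. This forces $p=1$, a contradiction.

Only case (a) remains, and we have proved the following.

**Theorem 4.1** *Assume (i) and (ii), and let the model be nonlinear and indecomposable, with $p\ge2$. Then $\mathfrak l$ is $\mathfrak{sl}(p,\mathbb R)$ or a conjugate of the symplectic algebra of $\mathbb R^p$, possibly with the scalar matrices added.*

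## 5 Separation of the Exponents

We next show that the conclusion of Theorem 4.1, together with (iii), makes the exponents distinct. A matrix is *proximal* if it has a simple eigenvalue strictly exceeding all the others in modulus. We quote two results.

- An irreducible semigroup of invertible real matrices contains a proximal element if its Zariski closure does (Gol'dsheid and Margulis [1989]).
- If $\{C_t\}$ is a stationary ergodic sequence of matrices with $\mathrm E\log^+\|C_0\|<\infty$, and $\|C_0\cdots C_n\|\to0$ almost surely, then its top exponent is negative (Bougerol and Picard [1992]).

The matrices

$$A_t=\nabla\tau_{X_{t+1}}(0)^{-1}\,\nabla M(X_t)\,\nabla\tau_{X_t}(0)$$

belong to $G$ and are bounded together with their inverses. Their products have exponents $\lambda_1,\dots,\lambda_p$.

Call a composition of maps $M_s$ that fixes $0$ a *loop*. The loops generate $\Gamma_0$. To see this, choose compositions $a_X$ from $0$ to $X$ and $b_X$ from $X$ to $0$, with $a_0$ the identity. If $M_sX=Y$, then

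$$a_Y^{-1}M_sa_X=(b_Ya_Y)^{-1}(b_YM_sa_X),$$

and every element of $\Gamma_0$ is a product of such expressions and their inverses. The Zariski closure of a semigroup of invertible matrices is a group, so the Jacobians of loops are Zariski dense in $G$.

In the special linear case, fix $1\le k<p$ and put $U=\Lambda^k\mathbb R^p$. In the symplectic case, $G$ preserves the form up to a factor, so $\lambda_j+\lambda_{p+1-j}$ does not depend on $j$. It then suffices to treat $k\le p/2$, and we let $U\subset\Lambda^k\mathbb R^p$ be the span of the isotropic $k$-planes.

In both cases $G^\circ$ acts irreducibly on $U$ and contains a proximal element. The difference between the top two exponents on $U$ is $\lambda_k-\lambda_{k+1}$.

Let $B_t$ be the transpose of the action of $A_t$ on $U$, and put $P_n=B_0\cdots B_{n-1}$. The values of $P_n$ along loops form a semigroup $S$. It contains a proximal element, and it preserves no finite non-empty family of proper non-zero subspaces. We prove $\lambda_k>\lambda_{k+1}$ in three steps.

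**First step: stationary measures.** There are probability measures $\nu_X$ on the projective space of $U$ such that

$$\nu_X=\mathrm E\{B_0\nu_{X_1}\mid X_0=X\}. \tag{5.1}$$

Indeed, the Markov–Kakutani theorem, applied to the weak-$*$ compact convex set of measurable families, gives (5.1) almost everywhere. Redefine $\nu_X$ as $\mathrm E\{P_p\nu_{X_p}\mid X_0=X\}$. This is weakly continuous in $X$ by Scheffé's lemma, so (5.1) now holds everywhere.

We claim that no $\nu_X$ charges a proper subspace. Otherwise let $j<\dim U$ be the least dimension of a subspace charged by some $\nu_X$. Let $a(X)$ be the largest $\nu_X$-mass of a subspace of dimension $j$. The mass $\nu_X(W)$ is upper semicontinuous in $(X,W)$, so $a$ is upper semicontinuous.

By (5.1), $a(X_n)$ is a bounded stationary submartingale, and so equals a constant $a_0$ almost surely. The $p$-step density gives $a\le a_0$ everywhere, and semicontinuity gives $a\ge a_0$. Thus $a\equiv a_0>0$.

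For each $X$ the maximizing subspaces are finite in number, since their intersections are null. If $W$ is maximizing at $X_0=0$, then (5.1) shows that $P_n^{-1}W$ is maximizing at $X_n$ for almost every sequence of shocks. By semicontinuity this holds for every sequence. Hence $S$ permutes the maximizing subspaces at $0$, which is impossible.

**Second step: concentration.** The measures $\mu_n=P_n\nu_{X_n}$ form a martingale and converge almost surely. For a continuous function $f$, an integer $r\ge1$ and a non-zero matrix $\Pi$, put

$$\Delta(\Pi,X)=\mathrm E\big\{|\Pi P_r\nu_{X_r}(f)-\Pi\nu_X(f)|^2\mid X_0=X\big\}.$$

By the first step, $\Delta$ is well defined and continuous even when $\Pi$ is singular. Orthogonality of martingale increments gives $\sum_n\mathrm E\,\Delta(P_n,X_n)<\infty$.

Almost surely there is a subsequence along which $X_n\to0$ and $P_n/\|P_n\|$ converges to some $\Pi$. Then $\mu_n\to\Pi\nu_0$, and $\Delta(\Pi,0)=0$ for all $r$ and for a countable dense set of $f$. Continuity and the full support of the shocks imply that $\Pi B\nu_0=\Pi\nu_0$ for every $B\in S$.

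Let $Q\in S$ be proximal, with dominant direction $v$, and choose $B\in S$ with $\Pi Bv\ne0$. Letting $n\to\infty$ in $\Pi BQ^n\nu_0=\Pi\nu_0$ shows that $\Pi\nu_0$ is a point mass. Thus $\mu_n$ converges to the point mass at a random direction $z$, whose conditional law given $X_0$ is $\nu_{X_0}$.

**Third step: the gap.** Adjoin to the chain a direction $v_t$, with $v_{t+1}$ parallel to $B_t^Tv_t$, and represent directions by unit vectors. The enlarged chain is Feller and its new coordinate is compact, so it has an ergodic stationary version. Given $X_0$, the directions $v_0$ and $z$ are independent. By the first step, $\langle v_0,z\rangle\ne0$ almost surely.

Let $n\to\infty$ through the times at which $|X_n|\le1$. At any limit point $(\Pi,X)$ of $(P_n/\|P_n\|,X_n)$, the measure $\Pi\nu_X$ is the point mass at $z$. Since $\nu_X$ charges no proper subspace, $\Pi$ has rank one and image $z$. Consequently, along these times,

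$$\|\Lambda^2P_n\|\,/\,|P_n^Tv_0|^2\longrightarrow0. \tag{5.2}$$

The left side is the norm of the product of the stationary matrices $\Lambda^2B_t/|B_t^Tv_t|^2$. Group these into blocks between successive visits to the unit ball. Conditionally on $|X_0|\le1$, the blocks are stationary and ergodic, and Kac's formula gives the required logarithmic moment. By the result of Bougerol and Picard, the convergence in (5.2) is exponential.

The left side of (5.2) is at least $\|\Lambda^2P_n\|/\|P_n\|^2$, whose exponential rate is $\lambda_{k+1}-\lambda_k$. Hence $\lambda_k>\lambda_{k+1}$.

**The converse.** An interleaved model always has a tie. Let $F$ be the tangent field of a factor of period $d$ with $M_*F\ne F$. Both fields are $\Gamma'$-invariant, so they differ at every point.

Suppose the exponents were distinct. Oseledets' theorem, applied to the $d$-step products restricted to $F$, shows that $F_{X_0}$ is a sum of Oseledets lines. The set of their indices is constant, because the $d$-step shift is ergodic. By stationarity, $F_{X_1}$ is the sum of the corresponding lines at time one. Therefore

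$$F_{X_1}=\nabla M(X_0)F_{X_0}=(M_*F)_{X_1},$$

a contradiction.

It remains to assemble these results. By (E), a model that is neither a cascade nor interleaved is indecomposable. If it is nonlinear, its exponents are distinct by Theorem 4.1 and the argument above, the case $p=1$ being trivial. If it is linear, its companion matrix has no proper non-zero invariant subspace, so either $p=1$ or it is Yule's model.

When $m$ is real analytic, the discriminant of the characteristic polynomial of $\{J^{(\ell)}\}^TJ^{(\ell)}$ is an analytic function of $x_{1-p},\dots,x_{\ell-1}$. If the exponents are distinct, it is non-zero with positive probability for every large $\ell$, and hence with probability one. This completes the proof of our main result.

**Theorem 5.1** *Assume (i)–(iii), and suppose that (2.1) is not a cascade. Then two of its Lyapunov exponents coincide if and only if it is Yule's model or is interleaved.*

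*If it is neither, every ratio $\delta_j^{(\ell)}/\delta_{j+1}^{(\ell)}$ grows exponentially with $\ell$, almost surely. If in addition $m$ is real analytic, there is a non-random $\ell_0$ such that, with probability one, the LLEs are distinct at every horizon $\ell\ge\ell_0$.*

For these last models, the distinctness assumption of Lu and Smith [1997] therefore holds automatically at all sufficiently long horizons.

## 6 Examples

Our first example is the additive model $m(u)=\sum_{j=1}^pg_j(u_j)$. Define

$$\chi_x(z)=z^p-\sum_{j=1}^pg_j'(x)z^{p-j}.$$

Suppose that no complex number is a root of every $\chi_x$, which in particular makes $m$ nonlinear. Let $d$ be the greatest common divisor of the lags $j$ with $g_j'\not\equiv0$.

Use the coordinates $w_1=u_1$ and $w_i=\sum_{j\ge i}g_j(u_{j-i+2})$ for $i\ge2$, which are global by (ii). In them $M$ takes the form $w_i\mapsto g_i(w_1)+w_{i+1}$, with $w_{p+1}=0$. Its Jacobian is a companion matrix $C(x)$, where $x=w_1$, with characteristic polynomial $\chi_x$.

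The loops with at most one non-zero value of the series show that $G$ is the Zariski closure of the group generated by the $C(x)$. Each difference $C(x')-C(x)$ has the form $ce_1^T$. For any fixed $C=C(x)$, the rows $\omega_j=e_1^TC^j$, $0\le j<p$, form a basis.

A non-zero $G$-invariant subspace therefore cannot lie in the kernel of $e_1^T$, so it contains every such vector $c$. All the $C(x)$ then induce the same map on the quotient. Since there is no common root, the quotient is zero. Thus $G$ is irreducible.

By Clifford's theorem, the space of rows is a direct sum of $b$ irreducible $G^\circ$-modules, for some $b$. Choose $x'$ with $C(x')\ne C$. By continuity in $x'$, the group $G^\circ$ contains

$$C^{-j-1}C(x')C^j=I+c_j\omega_j,\qquad c_j\ne0 .$$

Some summand fails to annihilate $c_j$, and that summand contains $\omega_j$. It follows that $C$ permutes the $b$ summands cyclically, and that $\omega_i,\omega_j$ share a summand exactly when $i\equiv j\pmod b$. The identity $\omega_p=\sum_j g_j'(x)\omega_{p-j}$ now gives $g_j'(x)=0$ unless $b$ divides $j$. As $x$ was arbitrary, $b$ divides $d$.

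If $d=1$, then $G^\circ$ is irreducible, the model is indecomposable, and Theorem 5.1 applies. If $d>1$, we apply this case to each of the $d$ identically distributed subseries.

**Corollary 6.1** *Under (i)–(iii), if $m$ is additive and the polynomials $\chi_x$ have no common complex root, then every Lyapunov exponent has multiplicity exactly $d$.*

For instance, let $m(u)=\cos(2.8u_1)+0.3u_p$, with normal shocks. For $p=2$ this is the cosine map studied by Lu and Smith. Its $p$ exponents are distinct for every $p\ge2$ and every $\sigma>0$.

For our second example, let $m$ be real analytic with $p\ge2$ and $\partial_1\partial_pm\not\equiv0$. Direct calculation gives

$$[V_0,V_1]=\phi V_0,\qquad \phi=(\partial_1\partial_pm/\partial_pm)\circ M^{-1}.$$

By (A), $\phi$ is not constant. If $F$ is a $\Gamma'$-invariant plane field, then $V_0$ and $\phi V_0$ both preserve it, so $d\phi(v)V_0\in F$ for all $v\in F$. The field $F$ is analytic, being obtained by transport. Hence either $V_0\in F$ everywhere or $d\phi|_F\equiv0$.

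Suppose the model is interleaved but is not a cascade. Choose a factor with leaves of least dimension. Let $F^j=M^j_*F^0$ be the images of its tangent field, and let $d\ge2$ be their exact period. By homogeneity, intersections of such fields, and the fields they generate under brackets, have constant rank. Minimality shows that distinct $F^j$ meet only in zero.

By (E), the $F^j$ together generate the whole tangent space, so $d\phi$ cannot vanish on all of them. Say $d\phi|_{F^0}\not\equiv0$, so that $V_0\in F^0$. Then $d\phi$ vanishes on the field generated by the other $F^j$, and by minimality that field meets $F^0$ only in zero. Applying $M_*$ shows that the sum of the $F^j$ is direct and that $V_k\in F^k$.

In the expansion of $V_p$ in $V_0,\dots,V_{p-1}$, the coefficient of $V_{p-1}$ must therefore vanish. That coefficient is $V_pu_p=\partial_1m\circ M^{-p}$, which is not identically zero. This contradiction gives the following.

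**Corollary 6.2** *Under (i)–(iii), if $m$ is real analytic, $p\geq2$, $\partial_1\partial_pm\not\equiv0$, and the model is not a cascade, then its Lyapunov exponents are distinct.*

When $p=2$, a map with $\partial_1\partial_2m\equiv0$ is additive, and a common root of the $\chi_x$ makes it linear or a cascade. Under (i)–(iii), an analytic second-order model can therefore have $\lambda_1=\lambda_2$ only if $m$ is linear, depends on $u_2$ alone, or has the form $g(u_1)+h(u_1-g(u_2))$.

Our last example shows that interleaving cannot always be read from the lags. Let $g\not\equiv0$ be smooth and supported in $[1,2]$, with $\sup|g'|<\frac12$. With normal shocks, take

$$m(u)=\tfrac12u_4+g(u_2+u_3)-g(u_3+u_4).$$

The lags are $2$, $3$ and $4$. Nevertheless $w_t=x_t+x_{t-1}$ satisfies

$$w_t=\tfrac12w_{t-4}+g(w_{t-2})-g(w_{t-4})+\sigma(\epsilon_t+\epsilon_{t-1}). \tag{6.1}$$

The level sets of $(u_1+u_2,\,u_3+u_4)$ form a factor of period two but not of period one, so there is a tie.

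This model is not a cascade. The alternating sequence $(-1)^t$ does not solve its linearized equation, so passing from $x$ to $w$ is an isomorphism between the solutions of the two linearized equations. Any finite string of values of $w$ can be completed to a loop of $x$ by adding values outside $[1,2]$ that make its alternating sum zero. Hence $G$ is conjugate to the group of the additive map in (6.1). The polynomials $z^4-\frac12-g'(x)(z^2-1)$ have no common root, so $G$ is irreducible and there is no factor of period one.

## 7 Summary and Conclusions

Under (i)–(iii), a tie among the Lyapunov exponents always has a structural explanation. The model is a cascade, is interleaved, or is Yule's model. Apart from cascades, the presence of a tie depends only on $m$, and not on the level or distribution of the noise. Within a cascade the exponents of different stages may agree numerically, and we have not classified ties in that case.

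Our assumptions exclude nonlinear polynomial maps and maps with folds. Some restriction is needed to rule out contact structures, since for $m(u)=e^{u_2}(e^{u_3}-1)$ every $M_s$ multiplies the contact form $du_1+e^{u_3}(du_2+du_3)$ by $e^{u_2}$. Two problems left open are the classification without (i) and (ii), and quantitative bounds on the gaps and on the horizon $\ell_0$.
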